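\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\SRC}{SRC}
\DeclareMathOperator{\WRC}{WRC}
\DeclareMathOperator{\tr}{tr}

\title{Which Counterfactual Explanations Can Be Learned?\\
A Dimension-Free Characterization of Robust Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counterfactual explanation is computed from a learned classifier, but it is meant to hold for the true one. Xu and Wu asked how accurate the learned classifier must be, and gave a sufficient condition for smooth boundaries in fixed dimension. We give a necessary and sufficient condition. It covers every measurable classifier, every dimension and every data distribution with a Lipschitz score. The cost of recourse that survives a classification error $\varepsilon$ is matched, from both sides, by an explicit smoothed cost at noise level of order $1/\sqrt{\log(1/\varepsilon)}$. One generator attains this cost for all learning algorithms. It follows that near-optimal counterfactuals can be learned exactly when they can be chosen plausible. For Lipschitz boundaries, this happens exactly when they can be chosen strongly robust to input noise. Under Gaussian data in $\R^n$, the required error is independent of $n$ for algebraic boundaries at most thresholds. It is $e^{-\Theta(\sqrt n)}$ for convex boundaries and $e^{-\Theta(n)}$ for smooth ones. For convex classifiers, estimating the mean distance to the boundary takes $e^{\Theta(n)}$ samples, although $n^{O(\sqrt n)}$ suffice for prediction.
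\end{abstract}

\section{Introduction}

Explainable artificial intelligence is expected to give advice that people can act on. The model behind the advice is always an estimate, and it will later be replaced by another estimate. Learning theory says when two models make the same predictions on typical inputs. It says much less about when they give the same advice.

\textbf{Counterfactual Explanation.} A counterfactual explanation tells a rejected individual the smallest change that would lead to acceptance \cite{wachter}. The changed point need not be typical. It may lie in a region of negligible probability, where an accurate model can be wrong \cite{laugel}. Three remedies have been pursued. One keeps counterfactuals plausible under the data distribution, one makes them stable under input perturbation, and one makes them survive retraining \cite{survey}.

\textbf{Robust Compatibility.} Xu and Wu \cite{xuwu} study a learning algorithm (LA) and a counterfactual explanation generation algorithm (CEGA) as a pair. They call the distance to the nearest counterfactual the \emph{explanatory strength}. Strong robust compatibility (SRC) measures how the counterfactual varies with the input, and weak robust compatibility (WRC) measures how the strength varies. For $k$-smooth boundaries in $[0,1]^n$, they bound the error in WRC by a power of the excess risk, with exponent proportional to $k/(k+n-1)$. They leave continuous and algebraic boundaries open. Behind these cases lies a general question: for which classifiers does accurate prediction yield correct counterfactuals?

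\textbf{Contributions.} We answer this question with constants that do not depend on the dimension.
\begin{itemize}
\item Conceptually, we introduce the \emph{smoothed strength} (Section~\ref{sec:def}). It determines the worst-case cost of recourse over all classifiers of a given accuracy (Theorem~\ref{thm:main}).
\item Algorithmically, we give one CEGA that attains the smoothed strength with any LA. Under Gaussian data, the smoothed strength can also be learned with no assumption on the classifier (Theorem~\ref{thm:learn}).
\item Theoretically, we prove that the three remedies above can be achieved at near-optimal cost under one and the same condition (Theorem~\ref{thm:equiv}). For input stability, the converse direction needs a Lipschitz boundary. We then determine the dependence on the dimension for algebraic, convex and smooth boundaries (Section~\ref{sec:classes}).
\end{itemize}

\section{Related works}

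Xu and Wu \cite{xuwu} is the closest work. Jiang et al.\ \cite{survey} survey robustness to input change and to model change as separately studied topics. Upadhyay et al.\ \cite{roar} and Hamman et al.\ \cite{hamman} give guarantees under specified models of change. Pawelczyk et al.\ \cite{pawel} show that plausibility helps under predictive multiplicity, and Tan et al.\ \cite{tan} build on this idea. Artelt et al.\ \cite{artelt} propose plausibility as a remedy for input sensitivity. We know of no earlier converse or dimension-free equivalence.

The smoothed strength is modeled on Varadhan's formula \cite{varadhan}. It is a relative of the radius certified by randomized and denoised smoothing \cite{cohen,salman20}, whose Lipschitz property appears in \cite{salman19}. Mahloujifar et al.\ \cite{mahl} use concentration to show that error sets lie close to typical points. Lange et al.\ \cite{lv,lmv} learn robust hypotheses, which is a different task from recovering the strength of the target. Noising followed by guided denoising is an existing way to generate counterfactuals \cite{dime}. Beigi et al.\ \cite{beigi} give efficient transport from a Gaussian to its restriction to a set.

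Our proofs use Marton's transport argument \cite{marton}, the Jacobian remainder in Talagrand's inequality \cite{cordero,fu}, and the low-degree algorithm \cite{lmn,kos}. Our convex lower bounds use random polytopes as in \cite{nazarov}, and matching one-point marginals as in \cite{eldan,cfss}.

\section{Preliminaries}

\subsection{Learning Theory}
Instances $X\in\R^n$ have a law $\mu=e^{-V}dx$ with finite second moment. We write $\gamma$ for the standard Gaussian law, and $Z\sim\gamma$ is independent of $X$. A classifier is identified with its Borel acceptance region. Throughout, $A$ is the region of the Bayes classifier and $B$ is a learned region. The \emph{error} of $B$ is $\mu(A\triangle B)$. Under Tsybakov's noise condition with exponent $\alpha$, the error is at most a constant times the excess risk to the power $\alpha/(1+\alpha)$ \cite{tsybakov}. So our bounds in terms of the error are also oracle inequalities in terms of the excess risk. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

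\subsection{Counterfactual Explanations}
The \emph{strength} of $A$ at $x$ is $\rho_A(x)=\inf_{y\in A}|y-x|$, in the Euclidean norm, with $\rho_\emptyset=\infty$. The two-sided strength of \cite{xuwu} is $\rho_A+\rho_{A^c}$, and our results apply to each term. A CEGA maps $x$, possibly at random, to a counterfactual $y$. Its \emph{explanation} is $\Delta=y-x$ and its \emph{cost} is $|\Delta|$.

We fix a budget $R\ge2$, above which costs are not distinguished. The noise level $\sigma$ always satisfies $0<\sigma\le1/R$.

\section{Smoothed Strength and a Universal CEGA}\label{sec:def}

\subsection{Defining the Smoothed Strength}
Let $U=X+\sigma Z$ be a noisy measurement of the instance. The law of $X$ given $U=u$ is
\[
\mu_u(dx)\ \propto\ \exp\Big(-V(x)-\frac{|x-u|^2}{2\sigma^2}\Big)\,dx .
\]

\begin{definition}[Smoothed strength and gap]
The smoothed strength and the smoothing gap of $A$ are
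\[
s_A(u)=\sigma\sqrt{2\log\frac1{\mu_u(A)}},\qquad
G_\sigma(A)=\E\big(s_A(U)\wedge R-\rho_A(X)\big)_+ .
\]
\end{definition}

\begin{remark}
The reverse gap $\E(\rho_A(X)\wedge R-s_A(U))_+$ is at most $4\sigma$ under the assumption of Section~\ref{sec:ass} (Lemma~\ref{lem:local}). Thus $G_\sigma$ is small exactly when the smoothed strength is close to the true one.
\end{remark}

Given $(X,U)$, let $X'$ be a fresh draw from $\mu_U$. Then $X'\sim\mu$, and $X'$ differs from $X$ by about $\sigma$ in each feature.

\begin{definition}[Strong robustness at noise $\sigma$]
For a deterministic explanation map $\Delta$, let $\SRC_\sigma(\Delta)=\E|\Delta(X)-\Delta(X')|$.
\end{definition}

\textbf{Comparison with the Definitions of Xu and Wu.} We compare explanations instead of counterfactual points, because $|X-X'|$ is itself of order $\sigma\sqrt n$. The weak analogue is $\E|\rho_A(X)-\rho_A(X')|$. Under the assumption of Section~\ref{sec:ass}, the Poincar\'e inequality bounds it by $2\sigma$ for every nonempty $A$. Weak robustness in this sense therefore holds automatically, and cannot tell which explanations are learnable.

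\subsection{Generating Counterfactuals by Noise and Transport}
For $\mu(B)>0$, let $\cT_{u,B}$ be the optimal transport map, for quadratic cost, from $\mu_u$ to $\mu_u(\cdot\mid B)$. Algorithm~\ref{alg} applies this map to the instance. It uses nothing about how $B$ was trained.

\begin{algorithm}[h]
\caption{Noise-and-transport counterfactuals}\label{alg}
\textbf{Input}: Learned region $B$, data law $\mu$, instance $x$.\\
\textbf{Parameter}: $\sigma$.\\
\textbf{Output}: A counterfactual for $x$.
\begin{algorithmic}[1]
\STATE If $\mu(B)=0$, return $x$.
\STATE Draw $u\sim\mathcal N(x,\sigma^2I)$.
\STATE Return $\cT_{u,B}(x)$.
\end{algorithmic}
\end{algorithm}

\section{A Necessary and Sufficient Condition for Approximability}

\subsection{Approximability}
\textbf{Motivation.} A learned model can be wrong in two ways. It can offer cheap counterfactuals that are false. No error bound prevents this, since adding a dense null set to $B$ makes $\rho_B$ vanish. Such artifacts have to be ignored by the CEGA. The model can also omit the cheap counterfactuals that are true. No CEGA can repair this, and the next definition measures it.

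\begin{definition}[Approximability]
Let
\[
D_\varepsilon(A)=\sup_{B:\ \mu(A\triangle B)\le\varepsilon}\E\big(\rho_B(X)\wedge R-\rho_A(X)\big)_+ .
\]
A family $\cF$ of pairs $(\mu,A)$, possibly of different dimensions, is \emph{approximable} if $\sup_\cF D_\varepsilon\to0$ as $\varepsilon\to0$, for every $R$.
\end{definition}

\begin{definition}[$\delta$-optimality]
A counterfactual $Y$ for $X$ is \emph{$\delta$-optimal} if $\Pr(Y\notin A)\le\delta$ and $\E|Y-X|^2\le\E\rho_A(X)^2+\delta$.
\end{definition}

\subsection{Assumptions}\label{sec:ass}
We assume nothing about the boundary. The following is in force from now on.

\begin{assumption}[Lipschitz score]\label{ass}
$V$ is of class $C^2$ and $-I\preceq\nabla^2V\preceq I$.
\end{assumption}

The constant $1$ is a choice of units. Log-concavity is not required. After rescaling, the assumption covers every bounded distribution convolved with Gaussian noise, and in particular finite Gaussian mixtures with a common covariance.

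One implication below concerns \emph{$\Lambda$-Lipschitz boundaries}. These are regions $\{x_n\ge f(x_1,\dots,x_{n-1})\}$ with $f$ a $\Lambda$-Lipschitz function.

\subsection{Theoretical Results}
All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let $A\subseteq\R^n$ be any Borel set.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1/2$ and $\mu(A\triangle B)\le\delta e^{-R^2/(2\sigma^2)}$. Let $Y$ be the output of Algorithm~\ref{alg} on $B$ and $X$. Outside an event of probability at most $3\delta$, whenever $s_A(U)\le R$ we have
\[
Y\in A\cap B\qquad\text{and}\qquad |Y-X|\le s_A(U)+7\sigma\sqrt{\log(1/\delta)} .
\]
\item[(b)] For every $\varepsilon\in(0,1)$ there is $B\subseteq A$ with $\mu(A\setminus B)\le\varepsilon$ and
\[
\E\big(s_A(U)\wedge R-\rho_B(X)\big)_+\le\sigma\sqrt{2\log(1/\varepsilon)}+2\sigma .
\]
\item[(c)] For every $\varepsilon\in(0,1)$,
\[
G_\sigma(A)-\sigma\sqrt{2\log(1/\varepsilon)}-2\sigma\ \le\ D_\varepsilon(A)\ \le\ G_\sigma(A)+6\sigma+2R\,\varepsilon\,e^{R^2/(2\sigma^2)} .
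\]
\end{enumerate}
\end{theorem}

\textbf{Interpretation.} By (a), every LA with error somewhat below $e^{-R^2/(2\sigma^2)}$ yields true counterfactuals of cost about $s_A$. By (b), some classifier with error $e^{-\delta^2/(2\sigma^2)}$ has no counterfactuals cheaper than $s_A$, up to an average slack of $\delta+2\sigma$. Telling that classifier from $A$ takes on the order of $e^{\delta^2/(2\sigma^2)}$ labeled examples or more. So Algorithm~\ref{alg} is optimal for each $A$, up to a power of the error that depends only on $R/\delta$.

Our second theorem is the characterization. Its constants may depend on the family but not on the member, and hence not on the dimension.

\begin{theorem}\label{thm:equiv}
Let $\cF$ be a family of pairs $(\mu,A)$ with $\sup_\cF\E\rho_A(X)^4<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] \emph{Oracle inequality.} $\cF$ is approximable.
\item[(ii)] \emph{Smoothing.} For every $R$, $\sup_\cF G_\sigma\to0$ as $\sigma\to0$.
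\item[(iii)] \emph{Compatibility with every LA.} For every $\delta>0$ there are $\varepsilon>0$ and a CEGA, seeing only $\mu$, $B$ and $x$, with the following property. If $(\mu,A)\in\cF$ and $\mu(A\triangle B)\le\varepsilon$, then with probability at least $1-\delta$ its output lies in $A\cap B$ and costs at most $\rho_A(X)+\delta$.
\item[(iv)] \emph{Plausibility.} For every $\delta>0$ there is $H<\infty$ such that each pair has a $\delta$-optimal $Y$ with $\KL(\mathrm{law}(Y)\,\|\,\mu)\le H$.
\end{enumerate}
These conditions imply the following one.
\begin{enumerate}
\item[(v)] \emph{Strong robustness.} For every $\delta>0$ there is $L<\infty$ such that each pair has a deterministic $\delta$-optimal counterfactual $X+\Delta(X)$ with $\SRC_\sigma(\Delta)\le L\sigma$ for all $\sigma\le1/2$.
\end{enumerate}
If all members have $\Lambda$-Lipschitz boundaries for one $\Lambda$, then all five conditions are equivalent.
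\end{theorem}

\begin{remark}\label{rem:ex}
Some condition is needed for (v) to imply the rest. Take $\mu=\gamma$ on $\R$ and $A=\{x(x+1)^2\ge0\}=\{-1\}\cup[0,\infty)$. The nearest-point explanation is piecewise linear with one jump, so (v) holds. Deleting the null set $\{-1\}$ changes the strength, so (i) fails.
\end{remark}

These results also control WRC. Let $\bar\rho_A=\rho_A\wedge R+\rho_{A^c}\wedge R$. For a radius $r_0$ and an integrable weight $\varphi\ge0$, the mean WRC of the capped strength is
\[
\WRC(A)=\E\int_{|z|\le r_0}|\bar\rho_A(X)-\bar\rho_A(X+z)|\,\varphi(|z|)\,dz .
\]

\begin{corollary}\label{cor}
If $\mu(A\triangle B)\le\varepsilon$, then
\[
|\WRC(A)-\WRC(B)|\le\big(1+e^{r_0^2/2}\big)\Big(R\!\!\sum_{E\in\{A,A^c,B,B^c\}}\!\!D_\varepsilon(E)\Big)^{1/2}\int_{|z|\le r_0}\varphi(|z|)\,dz .
\]
\end{corollary}

Finally, under Gaussian data a small gap makes the strength learnable with no bound on the VC dimension.

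\begin{theorem}\label{thm:learn}
Let $\mu=\gamma$ and $d=\lceil2R^2/\sigma^4\rceil$. There is an estimator $\hat\rho$ such that, for every Borel set $A$, given $T\ge\binom{n+d}{d}e^{R^2/\sigma^2}$ independent examples $(X_i,\one_A(X_i))$,
\[
\E\big|\hat\rho(X)-\rho_A(X)\wedge R\big|\le G_\sigma(A)+6\sigma .
\]
\end{theorem}

\section{Three Families of Decision Boundaries}\label{sec:classes}

In this section $\mu=\gamma$. By Theorem~\ref{thm:main}(c),
\begin{equation}\label{eq:convert}
G_\sigma(A)\le\delta\ \text{ and }\ \sigma\le\delta\quad\Longrightarrow\quad D_\varepsilon(A)\le9\delta\ \text{ for }\ \varepsilon=\frac\delta R\,e^{-R^2/(2\sigma^2)} .
\end{equation}
So it suffices to find the noise level at which the gap closes. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Dependence on the dimension, at a fixed budget and a fixed small tolerance.}\label{tab}
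\begin{tabular}{lcc}
\toprule
Boundary & Noise level $\sigma$ & Required error $\varepsilon$\\
\midrule
Algebraic of fixed degree, most thresholds & constant & constant\\
Convex & $n^{-1/4}$ & $e^{-\Theta(\sqrt n)}$\\
Lipschitz, or smooth of any fixed order & $n^{-1/2}$ & $e^{-\Theta(n)}$\\
\bottomrule
\end{tabular}
\end{table}

Let $\mathcal K_n$ be the class of closed convex sets $K\subseteq\R^n$ with $\gamma(K)\ge1/10$. The letters $c,C$ denote positive absolute constants.

\begin{theorem}\label{thm:classes}
\begin{enumerate}
\item[(a)] \emph{Algebraic boundaries and networks.} Let $p$ be a polynomial of degree $k$ with $\operatorname{Var}p(X)\le1$, and let $A_t=\{p\ge t\}$. For every $\eta>0$ and all $t$ outside a set of Lebesgue measure at most $\eta$,
\[
G_\sigma(A_t)\le(3+C_p/\eta)\,\sigma,\qquad C_p=2R\sqrt{2k}\,e^{R\sqrt k} .
\]
The same holds for $p(x)=g(Qx)$, with $Q$ a matrix and $g$ a $1$-Lipschitz function, and $C_p=4R\|Q\|_F$. Both statements also hold for $\{p>t\}$.
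\item[(b)] \emph{Convex boundaries.} For $K\in\mathcal K_n$ and $t\in(0,1)$,
\[
G_\sigma(K)\le3t+C\sigma n^{1/4}\sqrt{\log(e/t)},\qquad G_\sigma(K^c)\le4\sigma+\sigma^2\sqrt n/2 .
\]
Conversely, for large $n$ there are $K,K'\in\mathcal K_n$ with $\gamma(K\triangle K')\le e^{-c\sqrt n}$ and $\E|\rho_{K^c}(X)\wedge R-\rho_{K'^c}(X)\wedge R|\ge c$.
\item[(c)] \emph{Smooth boundaries.} If $A$ has a $\Lambda$-Lipschitz boundary, then $G_\sigma(A)\le3\sigma+4(1+\Lambda)\sigma\sqrt n$. Conversely, for every integer $k\ge1$ there are $c_k,R_k>0$ with the following property. For every $n\ge3$, some $f$ whose derivatives up to order $k$ have operator norm at most $1$ gives a region with $D_\varepsilon(\{x_n\ge f\})\ge c_k$, for $\varepsilon=2^{2-n}$ and $R\ge R_k$.
\end{enumerate}
\end{theorem}

Part (a) treats the algebraic case left open in \cite{xuwu}. For most thresholds, an error independent of $n$ lets Algorithm~\ref{alg} return true and near-optimal counterfactuals. Remark~\ref{rem:ex} shows that some thresholds must be excluded. Part (c) shows that smoothness of a fixed order does not prevent an exponential dependence on $n$.

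Convex sets can be PAC learned to constant error from $n^{O(\sqrt n)}$ Gaussian examples \cite{kos}. Estimating even the mean strength needs far more.

\begin{theorem}\label{thm:convex}
Fix $R$, and let $\Theta(K)=\E[\rho_{K^c}(X)\wedge R]$. For every fixed $\delta>0$, $e^{O(n)}$ labeled examples suffice to estimate $\Theta(K)$ within $\delta$, with probability $2/3$, for all $K\in\mathcal K_n$. For $\delta\le c$ and large $n$, at least $e^{cn}$ examples are necessary.
\end{theorem}

The gap closes at $\sigma\asymp n^{-1/4}$ for this class. Hence the power $\sigma^{-4}$ in Theorem~\ref{thm:learn} cannot be lowered.

\section{Conclusion}

One quantity, the smoothing gap, decides whether accurate prediction yields correct counterfactuals. The same quantity decides whether near-optimal counterfactuals can be plausible and, for Lipschitz boundaries, whether they can be strongly robust. Thus the strong notion of robustness, applied to near-optimal explanations, is the one that characterizes compatibility with learning. The criterion applies to all boundaries, including merely continuous ones.

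\textbf{Open Problems.} Our results concern the dependence on the dimension. The error in \eqref{eq:convert} is exponentially small in the inverse tolerance, so we do not obtain the polynomial dependence on accuracy required by the PAC definition of \cite{xuwu}. Which classes allow both at once? Algorithm~\ref{alg} uses $\mu$ and exact optimal transport, and we make no claim about its running time. Can the methods of \cite{beigi} give the same per-instance guarantee efficiently? It would also be useful to have an analogue for categorical features.

\appendix

\section{Standard Tools}
Let $\lambda=e^{-\Phi}dx$ be a probability measure with $\nabla^2\Phi\succeq\tau^{-2}I$. Let $W_2$ be the quadratic Wasserstein distance.
\begin{enumerate}
\item[(T1)] $W_2(\nu,\lambda)\le\tau\sqrt{2\KL(\nu\|\lambda)}$ for every $\nu$ \cite{talagrand,ov}.
\item[(T2)] The optimal map from $\gamma$ to $\lambda$ is $\tau$-Lipschitz. This also holds if $\lambda$ is conditioned on a convex set \cite{caffarelli}. In particular, $1$-Lipschitz functions have variance at most $\tau^2$ under $\lambda$.
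\item[(T3)] For Lipschitz $F:\R^n\to\R^n$ and independent $Z,Z'\sim\gamma$, we have $\E|F(Z)-F(Z')|\le\frac\pi2\E\|\nabla F(Z)\|_F$ \cite{pisier}.
\item[(T4)] The optimal map between densities $f,g$ with finite second moments is the gradient of a convex function $\phi$. It satisfies $f=g(\nabla\phi)\det J$ almost everywhere on $\{f>0\}$, where $J$ is the density of the absolutely continuous part of the distributional Hessian of $\phi$ \cite{mccann}. Restrictions of optimal plans are optimal, and optimal plans can be chosen measurably in a parameter \cite[Theorem 4.6, Corollary 5.22]{villani}.
\item[(T5)] For any probability measures $\nu,\nu_0$, we have $\E_\nu F\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^F$. Consequently $\nu(E)\le(\KL(\nu\|\nu_0)+1)/\log(1/\nu_0(E))$.
\end{enumerate}

Put $\kappa=(1-\sigma^2)^{-1/2}$, so that $\kappa\le\min(1+\sigma^2,1.16)$. By Assumption~\ref{ass}, (T1) and (T2) apply to $\mu_u$ with $\tau=\kappa\sigma$. Since $\sigma R\le1$,
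\begin{equation}\label{eq:kappa}
(\kappa a)\wedge R\le a\wedge R+\sigma\qquad(a\ge0).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:local}
Let $\mu(A)>0$ and $s=s_A$.
\begin{enumerate}
\item[(1)] $s$ is $\kappa$-Lipschitz.
\item[(2)] $\mu_u\{x:|\cT_{u,A}(x)-x|>\kappa s(u)+\kappa\sigma t\}\le e^{-t^2/8}$ for $t\ge0$. Consequently $\E(\rho_A(X)\wedge R-s(U))_+\le4\sigma$.
\item[(3)] $\E\big[\one_A(X)\,e^{s(U)^2/(2\sigma^2)}\big]=1$.
\item[(4)] If $\mu_u(A-w)\ge1/2$, then $s(u)\wedge R\le|w|\wedge R+3\sigma$.
\item[(5)] If $Y\in A$ almost surely and $\KL(\mathrm{law}(Y)\|\mu)\le H$, then
\[
G_\sigma(A)\le\E\big(|Y-X|-\rho_A(X)\big)+\sigma\sqrt{2H}+\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\mu(A)=1$, then $s=0$. Otherwise $F(u)=-\log\mu_u(A)$ is smooth and positive, and
\[
\nabla F(u)=\sigma^{-2}\big(\E_{\mu_u}[x]-\E_{\mu_u}[x\mid A]\big).
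\]
The relative entropy of $\mu_u(\cdot\mid A)$ with respect to $\mu_u$ is $F(u)$. So (T1) gives
\begin{equation}\label{eq:w2}
W_2\big(\mu_u,\mu_u(\cdot\mid A)\big)\le\kappa s(u).
\end{equation}
This also bounds the distance between the two means. Hence $|\nabla s|=\sigma^2|\nabla F|/s\le\kappa$.

(2) Let $E$ be the set in question, and suppose $m=\mu_u(E)>0$. Let $\nu_0=\mu_u(\cdot\mid E)$, and let $\nu_1$ be its image under $\cT_{u,A}$. By (T4) this map is still optimal between them, so $W_2(\nu_0,\nu_1)\ge\kappa s(u)+\kappa\sigma t$. The densities of $\nu_0$ and $\nu_1$ with respect to $\mu_u$ are at most $1/m$ and $1/(m\mu_u(A))$. By (T1) and the triangle inequality through $\mu_u$,
\[
W_2(\nu_0,\nu_1)\le\kappa s(u)+2\kappa\sigma\sqrt{2\log(1/m)} .
\]
Thus $m\le e^{-t^2/8}$. Integrating the tail gives
\begin{equation}\label{eq:tail}
\E\big[(\rho_A(X)-\kappa s(U))_+\mid U\big]\le\kappa\sigma\sqrt{2\pi}\le3\sigma .
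\end{equation}
The consequence follows from this and \eqref{eq:kappa}.

(3) Given $U$, the expectation equals $\mu_U(A)/\mu_U(A)$.

(4) Write $\mu_u=e^{-\Phi}dx$. Then $\nabla^2\Phi\preceq\beta I$ with $\beta=1+\sigma^{-2}$. Integration by parts shows that $\langle\nabla\Phi,w\rangle$ has mean zero and variance at most $\beta|w|^2$ under $\mu_u$. By Chebyshev's inequality, it is at most $2\sqrt\beta|w|$ on a subset of $A-w$ of mass at least $1/4$. Therefore
\[
\mu_u(A)=\int_{A-w}e^{\Phi(x)-\Phi(x+w)}\,d\mu_u(x)\ge\tfrac14e^{-2\sqrt\beta|w|-\beta|w|^2/2}\ge e^{-(\sqrt\beta|w|+2)^2/2}.
\]
Since $\sigma\sqrt\beta\le\kappa$, we get $s(u)\le\kappa|w|+2\sigma$. Now apply \eqref{eq:kappa}.

(5) Take $Z$ independent of $(X,Y)$. By (1) and \eqref{eq:kappa},
\[
s(U)\wedge R\le s(Y+\sigma Z)+|Y-X|+\sigma .
\]
Apply (T5) to the laws of $(Y,Z)$ and $(X,Z)$, with $F(y,z)=s(y+\sigma z)^2/(2\sigma^2)$ for $y\in A$ and $F=-\infty$ otherwise. By (3), $\E s(Y+\sigma Z)^2\le2\sigma^2H$. The claim follows because $|Y-X|\ge\rho_A(X)$.
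\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu(A)=0$, then $s_A=\infty$. Part (a) is then empty, and (b) and (c) follow by taking $B=\emptyset$. So assume $\mu(A)>0$.

(a) Let $q=\mu_U(A\triangle B)/\mu_U(A)$. When $s_A(U)\le R$ we have $\mu_U(A)\ge e^{-R^2/(2\sigma^2)}$. Hence
\begin{equation}\label{eq:q}
\E\big[q\,\one\{s_A(U)\le R\}\big]\le e^{R^2/(2\sigma^2)}\mu(A\triangle B).
\end{equation}
If $s_A(U)\le R$ and $q\le1/2$, then $\mu_U(B)\ge\mu_U(A)/2$, and so
\begin{equation}\label{eq:sB}
\kappa s_B(U)\le\kappa s_A(U)+\kappa\sigma\sqrt{2\log2}\le s_A(U)+2.4\,\sigma .
\end{equation}
In this case $Y$ has conditional law $\mu_U(\cdot\mid B)$ given $U$. So $Y\in B$, and $\Pr(Y\notin A\mid U)\le2q$. If $q>1/2$, we count a failure, and its conditional probability $1$ is again at most $2q$. By \eqref{eq:q}, these failures have total probability at most $2\delta$.

Finally, apply Lemma~\ref{lem:local}(2) to $B$ with $t=\sqrt{8\log(1/\delta)}$. Outside a further event of probability $\delta$,
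\[
|Y-X|\le s_A(U)+2.4\,\sigma+\kappa\sigma t\le s_A(U)+7\sigma\sqrt{\log(1/\delta)} .
\]

(b) Let $\bar s(x)=\E s_A(x+\sigma Z)$ and $r=\sigma\sqrt{2\log(1/\varepsilon)}$. Define
\[
B=\{y\in A:\ \bar s(y)\le r\}.
\]
Lemma~\ref{lem:local}(3) and Jensen's inequality in $Z$ give $\E[\one_A(X)e^{\bar s(X)^2/(2\sigma^2)}]\le1$. Markov's inequality then gives $\mu(A\setminus B)\le\varepsilon$.

The function $\bar s$ is $\kappa$-Lipschitz and at most $r$ on $B$. Hence $\bar s\le r+\kappa\rho_B$ everywhere. By \eqref{eq:kappa},
\[
s_A(U)\wedge R\le\rho_B(X)\wedge R+r+\sigma+\big(s_A(U)-\bar s(X)\big)_+ .
\]
Given $X$, the variable $s_A(U)-\bar s(X)$ is centered and has variance at most $\kappa^2\sigma^2$. So its positive part has mean at most $\kappa\sigma/2\le\sigma$.

(c) The last display also gives the lower bound. For the upper bound, let $\mu(A\triangle B)\le\varepsilon$ and distinguish three events.
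\begin{itemize}
\item If $s_A(U)>R$, then $\rho_B(X)\wedge R\le s_A(U)\wedge R$.
\item If $s_A(U)\le R$ and $q\le1/2$, then \eqref{eq:tail} for $B$ and \eqref{eq:sB} give $\E[(\rho_B(X)-s_A(U))_+\mid U]\le6\sigma$.
\item The remaining event has probability at most $2\varepsilon e^{R^2/(2\sigma^2)}$ by \eqref{eq:q}, and the loss on it is at most $R$.
\end{itemize}
Adding $G_\sigma(A)$ to these losses proves the bound.
\end{proof}

\section{Proofs of Theorem \ref{thm:equiv} and Corollary \ref{cor}}

The next lemma turns plausibility into strong robustness. The target measure may be arbitrarily irregular.

\begin{lemma}\label{lem:brenier}
Let $\nu$ have finite second moment, and suppose that $\Gamma=\KL(\nu\|\mu)+W_2(\mu,\nu)^2/2$ is finite. Let $\cT=\mathrm{id}+\Delta$ be the optimal map from $\mu$ to $\nu$. Then for all $\sigma\le1/2$,
\[
\SRC_\sigma(\Delta)\le2\sigma\big(\sqrt{2\Gamma}+2\Gamma\big).
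\]
\end{lemma}

\begin{proof}
Write $\cT=\nabla\phi$. The convex function $\phi$ is finite everywhere, because $\mu$ has a positive density. Its distributional Hessian is $J\,dx+J_s$, where $J\succeq0$ and $J_s$ is a singular positive semidefinite measure.

\emph{Step 1: entropy controls the derivative.} The function $V$ grows at most quadratically, so $V(X)$ and $V(\cT(X))$ are integrable. By (T4) and $\nabla^2V\succeq-I$,
\[
\KL(\nu\|\mu)=\E\big[V(\cT(X))-V(X)-\log\det J\big]\ge\E\langle\nabla V,\Delta\rangle-\tfrac12\E|\Delta|^2-\E\log\det J .
\]
Take smooth compactly supported cutoffs $\chi_j\uparrow1$ with $|\nabla\chi_j|\le1/j$. Test the divergences of $\cT$ and of $\mathrm{id}$ against $\chi_je^{-V}$. Both divergences are nonnegative measures, so monotone convergence gives
\[
\E\langle\nabla V,\Delta\rangle=\E[\tr J-n]+\int e^{-V}d(\tr J_s).
\]
Let $\lambda_i$ be the eigenvalues of $J$. Put $\psi_i=\lambda_i-1-\log\lambda_i\ge0$ and $\Psi=\sum_i\psi_i$. The two displays yield
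\[
\E\Psi+\int e^{-V}d(\tr J_s)\le\Gamma .
\]
For $t>-1$ we have $t-\log(1+t)\ge t^2/(2+2|t|)$. It follows that $|\lambda_i-1|\le\sqrt{2\psi_i}+2\psi_i$, and hence $\|J-I\|_F\le\sqrt{2\Psi}+2\Psi$. The Frobenius norm of a positive semidefinite matrix is at most its trace. So the total variation measure of the derivative of $\Delta$ satisfies
\begin{equation}\label{eq:bv}
\int e^{-V}d\|\nabla\Delta\|_F\le\sqrt{2\Gamma}+2\Gamma .
\end{equation}

\emph{Step 2: the derivative controls robustness.} Let $w$ be a smooth compactly supported vector field. By (T2), $\mu_u$ is the image of $\gamma$ under a $\kappa\sigma$-Lipschitz map. Apply (T3) to $w$ composed with that map, and average over $U$. This gives
\[
\E|w(X)-w(X')|\le\tfrac\pi2\kappa\sigma\,\E\|\nabla w(X)\|_F\le2\sigma\,\E\|\nabla w(X)\|_F .
\]
Take $w$ to be a mollification of $\chi_j\Delta$. Let the mollification radius tend to zero, and then let $j\to\infty$. We have $w\to\Delta$ in $L^1(\mu)$, so the left side tends to $\SRC_\sigma(\Delta)$. On the right, the cutoff adds at most $\E|\Delta|/j$. Mollification adds nothing in the limit, because $e^{-V}$ is continuous and the support is compact. Now use \eqref{eq:bv}.
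\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Write $\rho=\rho_A(X)$ and $m_4=\sup_\cF\E\rho^4$, and assume $\delta\le1/2$. If $Y\in A$, then $|Y-X|\ge\rho$. Therefore
\[
(|Y-X|-\rho)^2\le|Y-X|^2-\rho^2+2\rho^2\one\{Y\notin A\}.
\]
So every $\delta$-optimal $Y$ satisfies
\begin{equation}\label{eq:inst}
\E\big||Y-X|-\rho\big|\le\delta_1:=\big(\delta+2\sqrt{m_4\delta}\big)^{1/2}.
\end{equation}

(i)$\Rightarrow$(ii). In the lower bound of Theorem~\ref{thm:main}(c), let $\sigma\to0$ and then $\varepsilon\to0$.

(ii)$\Rightarrow$(iii). Choose $R$ with $\Pr(\rho>R-1)\le\delta$ throughout $\cF$. Then choose $\sigma$ with $\sup_\cF G_\sigma\le\delta^2$ and $7\sigma\sqrt{\log(1/\delta)}\le\delta$. With probability at least $1-2\delta$ we have $s_A(U)\le\rho+\delta<R$. By Theorem~\ref{thm:main}(a), Algorithm~\ref{alg} succeeds with probability at least $1-5\delta$, at cost at most $\rho+2\delta$. Rescale $\delta$.

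(iii)$\Rightarrow$(i). We have $\rho_B(X)\le\rho+\delta$ with probability at least $1-\delta$. So $D_\varepsilon\le\delta+R\delta$.

(ii)$\Rightarrow$(iv). Put $Y=\cT_{U,A}(X)$ if $s_A(U)\le R$, and $Y=X$ otherwise. Given $U$, the relative entropy of the law of $Y$ with respect to $\mu_U$ is at most $R^2/(2\sigma^2)$. By joint convexity, $\KL(\mathrm{law}(Y)\|\mu)\le R^2/(2\sigma^2)$. Next,
\[
\Pr(Y\notin A)\le\Pr(s_A(U)>R)\le\Pr(\rho>R-1)+G_\sigma .
\]
By \eqref{eq:w2},
\[
\E|Y-X|^2\le\kappa^2\E(s_A(U)\wedge R)^2\le\kappa^2(\E\rho^2+2RG_\sigma).
\]
Taking $R$ large and then $\sigma$ small makes $Y$ $\delta$-optimal throughout $\cF$.

(iv)$\Rightarrow$(i). Let $\mu(A\triangle B)\le\varepsilon$. By (T5), $\Pr(Y\notin B)\le\delta+(H+1)/\log(1/\varepsilon)$. If $Y\in B$, then $\rho_B(X)\le|Y-X|$. With \eqref{eq:inst} this gives
\[
D_\varepsilon\le\delta_1+R\delta+\frac{R(H+1)}{\log(1/\varepsilon)} .
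\]
Let $\varepsilon\to0$ and then $\delta\to0$.

(iv)$\Rightarrow$(v). Replace $Y$ by $\cT(X)$, where $\cT$ is the optimal map from $\mu$ to the law of $Y$. The law is unchanged and the mean squared cost does not increase. So $\cT(X)$ is $\delta$-optimal. Apply Lemma~\ref{lem:brenier} with $\Gamma\le H+(\sqrt{m_4}+1)/2$.

(v)$\Rightarrow$(ii) for $\Lambda$-Lipschitz boundaries. Let $e_n$ be the last basis vector. Such regions satisfy
\begin{equation}\label{eq:lift}
\rho_A(y)\le\ell\quad\Longrightarrow\quad y+(1+\Lambda)\ell\,e_n\in A .
\end{equation}
Consider the event that $X'+\Delta(X')\notin A$ or $|\Delta(X)-\Delta(X')|>\sqrt\sigma$. Its probability is at most $\delta+L\sqrt\sigma$. Hence its conditional probability given $(X,U)$ is at most $1/2$, except with probability $2(\delta+L\sqrt\sigma)$. Outside this exception, \eqref{eq:lift} shows that $\mu_U(A-w)\ge1/2$ for $w=\Delta(X)+(1+\Lambda)\sqrt\sigma\,e_n$. By Lemma~\ref{lem:local}(4) and \eqref{eq:inst},
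\[
G_\sigma\le\delta_1+(1+\Lambda)\sqrt\sigma+3\sigma+2R(\delta+L\sqrt\sigma).
\]
Let $\sigma\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $F=|\bar\rho_A-\bar\rho_B|$. Then $F\le R$, so $\E F(X)^2\le R\,\E F(X)\le R\sum_ED_\varepsilon(E)$. The integrands of the two WRC values differ by at most $(F(X)+F(X+z))\varphi(|z|)$. Assumption~\ref{ass} gives $V(x)-2V(x-z)\le|z|^2-V(x-2z)$. By the Cauchy--Schwarz inequality,
\[
\E F(X+z)\le\|F\|_{L^2(\mu)}\Big(\int e^{V(x)-2V(x-z)}dx\Big)^{1/2}\le e^{|z|^2/2}\|F\|_{L^2(\mu)} .\qedhere
\]
\end{proof}

\section{Proofs for Gaussian Data}

Let $\mu=\gamma$ and $r=(1+\sigma^2)^{-1/2}$. Then $rU\sim\gamma$ has correlation $r$ with $X$, and $X'$ has correlation $r^2$ with $X$. The law $\mu_U$ is Gaussian with mean $r^2U$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Expand $\one_A=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite polynomials. Then
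\[
\mu_u(A)=\sum_\alpha r^{|\alpha|}c_\alpha h_\alpha(ru).
\]
Let $\hat q(u)$ be this sum restricted to $|\alpha|\le d$, with $c_\alpha$ replaced by $T^{-1}\sum_i\one_A(X_i)h_\alpha(X_i)$. Each estimated coefficient is unbiased and has variance at most $1/T$. Since $r^2\le e^{-\sigma^2/2}$,
\[
\E\big(\hat q(U)-\mu_U(A)\big)^2\le\binom{n+d}{d}\frac1T+r^{2d}\le2e^{-R^2/\sigma^2}.
\]
Clip $\hat q$ to $[e^{-R^2/(2\sigma^2)},1]$, and let $\hat s=\sigma\sqrt{2\log(1/\hat q)}$. Clipping $\mu_u(A)$ in the same way produces $s_A\wedge R$. Therefore
\[
(\hat s-s_A\wedge R)^2\le|\hat s^2-(s_A\wedge R)^2|\le2\sigma^2e^{R^2/(2\sigma^2)}|\hat q-\mu_u(A)| .
\]
It follows that $\E|\hat s(U)-s_A(U)\wedge R|\le2\sigma$. By Lemma~\ref{lem:local}(2), $\E|s_A(U)\wedge R-\rho_A(X)\wedge R|\le G_\sigma(A)+4\sigma$, and this bound is immediate when $\gamma(A)=0$. Take $\hat\rho(x)=\E_Z\hat s(x+\sigma Z)$.
\end{proof}

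\subsection{Algebraic Boundaries and Networks}

\begin{proof}[Proof of Theorem~\ref{thm:classes}(a)]
Define
\[
\Omega=\sup_{|w|\le R}|p(X+w)-p(X'+w)|,\qquad\omega=2\E[\Omega\mid X,U],\qquad\phi_t=\rho_{A_t}(X)\wedge R .
\]
Suppose $|w|<R$ and $X+w\in A_{t+\omega}$. By Markov's inequality, $X'+w\in A_t$ with conditional probability at least $1/2$ given $(X,U)$. Apply Lemma~\ref{lem:local}(4) and take the infimum over $w$. This gives $s_{A_t}(U)\wedge R\le\phi_{t+\omega}+3\sigma$, which is also true if no such $w$ exists. Thus
\[
G_\sigma(A_t)\le3\sigma+\E(\phi_{t+\omega}-\phi_t).
\]
The map $t\mapsto\phi_t$ is nondecreasing with values in $[0,R]$. So the last term integrates over $t\in\R$ to at most $R\,\E\omega=2R\,\E\Omega$. By Markov's inequality in $t$, it remains to bound $\E\Omega$. The argument is the same for $\{p>t\}$.

Let $p$ be a polynomial, with Hermite components $p_i$ of degree $i$. For $j\ge0$,
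\[
\E\|\nabla^jp(X)-\nabla^jp(X')\|_F^2=2\sum_{j<i\le k}\frac{i!}{(i-j)!}\big(1-r^{2(i-j)}\big)\|p_i\|_2^2\le2k^{j+1}\sigma^2 .
\]
Taylor's formula then gives
\[
\E\Omega\le\sum_{j\ge0}\frac{R^j}{j!}\sqrt{2k^{j+1}}\,\sigma=\sqrt{2k}\,e^{R\sqrt k}\sigma .
\]
If $p(x)=g(Qx)$, then $\Omega\le|Q(X-X')|$, so $\E\Omega\le2\sigma\|Q\|_F$.
\end{proof}

\subsection{Smooth Boundaries}

\begin{proof}[Proof of Theorem~\ref{thm:classes}(c)]
Let $X+w$ be a nearest point of $A$ to $X$, and let $\ell=2\E[|X-X'|\mid X,U]$. By \eqref{eq:lift}, $X'+w+(1+\Lambda)\ell e_n\in A$ with conditional probability at least $1/2$. Since $\E\ell\le4\sigma\sqrt n$, Lemma~\ref{lem:local}(4) gives the upper bound.

For the converse, let $\mathcal N$ be a maximal $1$-separated subset of $\R^{n-1}$. The open balls of radius $1/2$ around its points are disjoint. So the balls of radius $1/4$ have upper Lebesgue density at most $2^{1-n}$. Average over translations of $\mathcal N$ in a large ball. For some translate, the union of the small balls has Gaussian measure at most $2^{2-n}$. Fix this translate.

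Fix a smooth $g:\R\to[0,1]$ supported in $(-1/16,1/16)$ with $g(0)=1$. Put
\[
f(y)=-h\sum_{z\in\mathcal N}g(|y-z|^2).
\]
The summands have disjoint supports, and their derivatives along unit directions are bounded independently of $n$. So some $h=h_k\in(0,1]$ makes the derivatives of $f$ up to order $k$ have norm at most $1$.

The regions $A=\{x_n\ge f\}$ and $B=\{x_n\ge0\}$ differ in measure by at most $2^{2-n}$. Let $x_n=-t$ with $h+1/h\le t\le R_k:=h+1/h+1$. Then $\rho_B(x)=t$. Every point of $\R^{n-1}$ is within distance $1$ of $\mathcal N$, so
\[
\rho_A(x)\le\sqrt{(t-h)^2+1}\le t-h/2 .
\]
The probability of such $x$ is positive and depends only on $k$.
\end{proof}

\subsection{Convex Boundaries: Upper Bounds}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:classes}(b)]
\emph{Leaving $K$.} Every $z\notin K$ lies in an open halfspace disjoint from $K$. Hence $\mu_U(K^c-w)\ge1/2$ for $w=z-r^2U$. Let $\phi=\rho_{K^c}\wedge R$. Lemma~\ref{lem:local}(4) gives $s_{K^c}(U)\wedge R\le\phi(r^2U)+3\sigma$. The function $\phi$ is $1$-Lipschitz, so
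\[
\E|\phi(r^2U)-\phi(rU)|\le(1-r)\sqrt n,\qquad\E\big(\phi(rU)-\phi(X)\big)^2\le2(1-r).
\]
The second bound follows from the Hermite expansion and $1-r^i\le i(1-r)$. Since $1-r\le\sigma^2/2$, we obtain $G_\sigma(K^c)\le4\sigma+\sigma^2\sqrt n/2$.

\emph{Entering $K$.} Let $P$ be the metric projection onto $K$, and let $\cT$ be the optimal map from $\gamma$ to $\gamma(\cdot\mid K)$. Both are $1$-Lipschitz gradients of convex functions, the second by (T2). By (T1),
\[
\E|P(X)-X|^2\le\E|\cT(X)-X|^2\le2\log10<9 .
\]
Put $S=(1-t)P+t\cT$ and $Y=S(X)$. Then $Y\in K$ and $\E(|Y-X|-\rho_K(X))\le3t$.

Almost everywhere, $0\preceq\nabla P\preceq I$ and $0\prec\nabla\cT\preceq I$. Therefore
\begin{align*}
\frac{\det\nabla S}{\det\nabla\cT}&=\det\big((1-t)(\nabla P)^{1/2}(\nabla\cT)^{-1}(\nabla P)^{1/2}+tI\big)\\
&\ge\det\big((1-t)\nabla P+tI\big)\ \ge\ t^{\,n-\tr\nabla P}.
\end{align*}
The last step uses $\lambda+(1-\lambda)t\ge t^{1-\lambda}$ for $\lambda\in[0,1]$. Gaussian integration by parts gives
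\[
\E(n-\tr\nabla P)=\E\langle X,X-P(X)\rangle\le3\sqrt n .
\]

The map $S$ is a Lipschitz gradient of a convex function, so its fibers are convex. It is thus injective on the set of full measure where $\nabla S$ exists and is invertible. By the area formula,
\[
\KL(\mathrm{law}(Y)\|\gamma)=\E\big[\tfrac12(|Y|^2-|X|^2)-\log\det\nabla S\big].
\]
The same formula holds for $\cT$, whose relative entropy is at most $\log10$. Subtracting,
\[
\KL(\mathrm{law}(Y)\|\gamma)\le\log10+\tfrac12\E\big(|Y|^2-|\cT(X)|^2\big)+3\sqrt n\log(1/t).
\]
The middle term is at most $6(\sqrt n+3)$ by the Cauchy--Schwarz inequality. So the relative entropy is at most $C\sqrt n\log(e/t)$, and Lemma~\ref{lem:local}(5) completes the proof.
\end{proof}

\subsection{Convex Boundaries: Lower Bounds}

Both lower bounds use one construction. Let $b=1/100$, $a=b\sqrt n$ and $N=\lfloor e^{a^2/2}\rfloor$. For $j\le N$, draw independent $\theta_j\sim\mathcal N(0,I/n)$ and $g_j\sim\mathcal N(0,1)$. Define
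\[
\xi^1_j(x)=\langle\theta_j,x\rangle,\qquad\xi^2_j(x)=\frac12\langle\theta_j,x\rangle+\frac{\sqrt3}2\,g_j\frac{|x|}{\sqrt n}.
\]
At each fixed $x$, both have law $\mathcal N(0,|x|^2/n)$. Their slopes, however, differ by a constant factor. Let
\[
K_1=\{x:\xi_j^1(x)\le a\text{ for all }j\},\qquad K_2=\{x:\xi^2_j(x)\le a\text{ for all }j\text{ with }g_j\ge0\}.
\]
Both sets are closed and convex.

Put $S=\sqrt n-|X|$, which converges in law to $\mathcal N(0,1/2)$. The maximum of $N$ independent standard normal variables is $a+o(1)$ in probability. Hence, for $i=1,2$,
\begin{equation}\label{eq:max}
M_i:=\max_{j\le N}\xi^i_j(X)=a-bS+o(1)\quad\text{in probability}.
\end{equation}
In particular, $K_1,K_2\in\mathcal K_n$ with probability $1-o(1)$.

By Gaussian concentration and a union bound, with probability $1-o(1)$ all $j$ satisfy $0.98\le|\theta_j|\le1.02$ and $|g_j|\le2a$. On this event every $\xi^2_j$ is $0.53$-Lipschitz, and
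\begin{equation}\label{eq:slopes}
\rho_{K_1^c}(X)\le\frac{(a-M_1)_+}{0.98},\qquad\rho_{K_2^c}(X)\ge\frac{(a-M_2)_+}{0.53}.
\end{equation}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:classes}(b)]
Let $K$ be the centered ball of radius $\sqrt n-1/2$, and let $K'=K\cap K_1$. For $x\in K$ we have $n/|x|^2\ge1+1/\sqrt n$. Therefore
\[
\E\gamma(K\setminus K')\le Ne^{-a^2(1+1/\sqrt n)/2}\le e^{-b^2\sqrt n/2}.
\]
So $\gamma(K\setminus K')\le e^{-b^2\sqrt n/4}$ with probability $1-o(1)$. Since $\gamma(K)$ converges to a limit above $1/5$, both sets then lie in $\mathcal K_n$.

On the event $1\le S\le2$ we have $\rho_{K^c}(X)=S-1/2\ge1/2$. On the same event, \eqref{eq:max} and \eqref{eq:slopes} give $\rho_{K'^c}(X)\le0.03$, except with probability $o(1)$. The event has probability bounded away from zero, so a suitable realization exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
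For the upper bound, take $\sigma$ to be a small constant multiple of $n^{-1/4}$. Apply Theorems~\ref{thm:classes}(b) and~\ref{thm:learn} to $K^c$, followed by Markov's inequality. Here $d=O(n)$, so $\binom{n+d}d\le2^{n+d}=e^{O(n)}$.

For the lower bound, \eqref{eq:max} and \eqref{eq:slopes} show that, with probability $1-o(1)$,
\[
\Theta(K_1)\le\E\Big[\frac{bS_+}{0.98}\wedge R\Big]+o(1),\qquad\Theta(K_2)\ge\E\Big[\frac{bS_+}{0.53}\wedge R\Big]-o(1).
\]
The two expectations differ by at least a positive absolute constant. It therefore suffices to show that $T\le e^{cn}$ labeled examples cannot distinguish the random sets $K_1$ and $K_2$.

Take $c<10^{-6}$. With probability $1-o(1)$, the sample points satisfy $|x_i|\le1.01\sqrt n$ and have pairwise cosines at most $0.2$. Condition on such points.

A constraint omitted from $K_2$ can be violated at $x_i$ only if $\langle\theta_j,x_i\rangle>2a$. The probability that this happens for some $i,j$ is at most $NTe^{-1.9a^2}=o(1)$. So we may restore the omitted constraints.

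In each model, the labels are then determined by the sets $J_j=\{i:\xi_j(x_i)>a\}$. These sets are independent and identically distributed over $j$. The probabilities $\Pr(i\in J_j)$ are the same in the two models.

For $i\ne l$, the correlation of $\xi_j(x_i)$ and $\xi_j(x_l)$ is at most $0.8$ in both models. Their sum therefore has variance at most $3.68$. A Gaussian tail bound for the sum gives
\[
\Pr(i,l\in J_j)\le e^{-4a^2/7.36}\le e^{-0.54a^2}.
\]
Now $\Pr(J_j=\{i\})$ differs from $\Pr(i\in J_j)$ by at most $Te^{-0.54a^2}$, and $\Pr(|J_j|\ge2)\le T^2e^{-0.54a^2}$. Hence the two laws of $J_j$ are within total variation distance $4T^2e^{-0.54a^2}$. Summing over $j$, the two laws of the labels are within
\[
4NT^2e^{-0.54a^2}\le4T^2e^{-0.04a^2}=o(1).
\]
An estimator that is accurate to a small constant with probability $2/3$ would distinguish these laws, which is impossible.
\end{proof}

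\end{document}
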